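# Single-Copy Backpropagation in Generic Local Dissipative Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation returns every partial derivative of a classical network for about the price of one evaluation. For unitary circuits on quantum data, measured one copy at a time, this is impossible in general. We show that it is possible for generic dissipative quantum neural networks (DQNNs) with local perceptrons, provided the discarded qubits are stored for a backward pass. One training example and a linear number of gates give unbiased estimates of all partial derivatives. Each estimate is bounded in terms of the condition numbers of a few nearby perceptrons, regardless of width and depth. These numbers are finite for almost every perceptron, and are bounded for all parameter values if each wire has a fixed weak leak. We then consider an arbitrary parametrized channel. At small enough error, we determine up to a logarithm the worst-case single-copy cost of the gradient of a network that uses it $M$ times. For channels of locally constant Kraus rank, $O(\log M)$ copies suffice exactly when the channel cannot reach the Heisenberg limit of metrology. Otherwise some networks need $\Omega(M)$. Finally, in a region of constant strong convexity, leaky DQNNs train to error $\varepsilon$ on $O(M/\varepsilon)$ copies. This is optimal, while some unitary circuits need $\Omega(M^2/\varepsilon)$ single-copy measurements.

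---

*Introduction.—* Multilayer perceptrons owe their success to backpropagation [1], which computes a whole gradient at a constant multiple of the cost of running the network. Quantum neural networks (QNNs) face two obstacles to training at a similar scale. Their gradients can be exponentially small [2]. Their gradients are also expensive, since the parameter-shift rule [3] spends separate experiments on each of the $M$ parameters.

Dissipative QNNs were proposed by Beer *et al.* [4] with both obstacles in view. Each layer writes onto fresh qubits, and the previous layer is then discarded. Sharma, Cerezo, Cincio, and Coles [5] proved that discarding does not by itself prevent barren plateaus, and identified local perceptrons as the promising case. The second obstacle has remained. The backward recursion of Ref. [4] helps a classical simulator, but it is not a procedure for measuring all derivatives together.

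The general outlook is discouraging. Abbas *et al.* [6] ruled out backpropagation for general circuits when copies of an unknown input are measured one at a time. With joint measurements they need few copies, but exponential classical resources. Coherent gradient algorithms [7] have an overhead of order $\sqrt M$. Cheap gradients are known under special structure, such as commuting generators [8], the Hopf ansatz [9], or steady states with a form of detailed balance [10]. For deep unitary circuits, cheap gradients trade off against expressivity [11]. Since DQNNs contain hardware-efficient circuits [5], one might expect them to inherit these limits.

Here we show that generic local DQNNs behave differently. We give a backward pass that writes every derivative onto separate qubits, which can all be read in the same run (Theorem 1). It needs the discarded qubits to be stored, and its variance depends on local condition numbers. We then find which parametrized gates allow single-copy backpropagation in every network, and at what price (Theorem 2). The criterion is that the gate must *fail* to reach the Heisenberg limit as a sensor. Last, we derive a quadratic separation in worst-case training cost within strongly convex regions (Theorem 3).

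Several ingredients come from elsewhere. Rotating an environment to make tangent vectors orthogonal is standard in metrology [12,13], and has an analogue for matrix product states [14]. Zhou and Jiang [13] reduce general channels to dephasing channels, and we prove a finite-$M$ statement of this kind. The difficulty of measuring anticommuting observables on single copies is known [15]. Circuits are also run forward and backward in Ref. [16], where the parameters are held in superposition. Our contributions are the modified backward pass, its use in DQNNs, and the matching bounds.

*Preliminaries.—* A DQNN is a sequence of perceptrons $v=1,\dots,M$, grouped into layers. Perceptron $v$ is a unitary $U_v$. It acts on a set $I_v$ of at most $m$ qubits of the previous layer, and on at most $k$ fresh qubits of its own. We write $V_v=U_v(\,\cdot\otimes|\mathbf 0\rangle)$ for the resulting isometry. Perceptrons may share inputs and need not commute. Each layer is applied in at most $r$ rounds, with disjoint sets $I_v$ within a round.

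Each $U_v$ is a product of fixed gates and at most $p$ rotations $e^{i\theta_\nu H_\nu}$ with $\|H_\nu\|\le1$. Taking all Pauli generators covers the parameter-matrix update of Refs. [4,5]. We call the DQNN *local* if $m,k,r,p$ are constants. Width, depth, and wiring are otherwise arbitrary.

A training example is an unknown, possibly mixed state $\rho$ of the input layer and of an optional label register. The cost is
$$C=\mathrm{Tr}[O\rho^{\rm out}],\tag{1}$$
where $O$ is a Hermitian unitary on the output layer and the label. Taking $O=-\mathrm{SWAP}$ gives the global cost of Ref. [5], up to an additive constant. Swapping one random qubit gives its local cost. Averages over a training set are handled by sampling. We assume ideal hardware and count a unitary on $O(1)$ qubits as one gate.

A *single-copy algorithm* knows the network and measures the copies of $\rho$ one at a time. Each measurement is arbitrary and may depend on earlier outcomes.

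Call a fresh qubit *spare* if no later perceptron uses it and $O$ does not act on it. Let $E_v$ consist of $I_v$ and the spare qubits of $v$, if any. All of $E_v$ is eventually discarded. Let $\Gamma_v$ be the channel from $I_v$ to $E_v$ that applies $V_v$ and traces out the remaining fresh qubits. The *condition number* of $v$ is
$$\kappa_v=\min\{\|\Lambda\|_\diamond:\ \Lambda\circ\Gamma_v=\mathrm{id},\ \Lambda\text{ Hermiticity preserving}\}.\tag{2}$$
It is at least $1$. It is finite exactly when the state of the discarded qubits determines the state of the input.

Let $N(v)$ contain $v$ and every perceptron of its layer that is reached by a chain $v<u_1<u_2<\cdots$ in which neighbors share an input. Set
$$c=1+m+\dots+m^{r-1},\qquad K_v=\prod_{u\in N(v)}\kappa_u .\tag{3}$$
Then $|N(v)|\le c$. If no inputs are shared, we may take $c=1$, and $K_v=\kappa_v$.

*Backpropagation.—* Our first result is the following. All proofs are in the Supplemental Material.

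**Theorem 1.** *Consider a local DQNN at parameter values where every $\kappa_v$ is finite. There is a circuit that uses one copy of $\rho$, one controlled-$O$, and $O(M)$ further gates and qubits, and that outputs numbers $\hat g_\nu$ with*
$$\mathbb E\,\hat g_\nu=\partial_\nu C,\qquad |\hat g_\nu|\le 4c^{3/2}p^{1/2}K_v\tag{4}$$
*for every parameter $\nu$ of every perceptron $v$. The circuit is found by $O(M)$ computations on matrices of constant size. If all $\kappa_v\le\kappa$, then $O(\kappa^{2c}\varepsilon^{-2}\log(M/\delta))$ runs give every derivative to within $\varepsilon\le1$, with probability at least $1-\delta$.*

The circuit has four steps.

1. Run the network, keeping the qubits that would be discarded.
2. Apply $O$, controlled on a qubit in the state $|+\rangle$.
3. Undo the perceptrons in reverse order, replacing each $U_v^\dagger$ by a local unitary $B_v$ that also acts on a few *record* qubits.
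4. Measure the control and all records in the $X$ basis.

Rotating discarded qubits does not affect the cost. With this freedom, any small change of a perceptron can be made orthogonal to the range of $V_v$. The gate $B_v$ inverts $V_v$ exactly on that range, and records only what lies outside it. Hence the branch without $O$ is uncomputed with no disturbance at all. It then serves as a phase reference for all the records at once.

The hypothesis of Theorem 1 holds generically, and it can also be built into the architecture. Call a perceptron *$\gamma$-leaky* if it first couples each input qubit to its own spare qubit by the fixed map
$$|00\rangle\mapsto|00\rangle,\qquad|10\rangle\mapsto\sqrt{1-\gamma}\,|10\rangle+\sqrt\gamma\,|01\rangle ,\tag{5}$$
and then applies any trainable unitary to its inputs and its other fresh qubits.

**Proposition 1.** *(i) The condition number is finite for Haar-almost every perceptron. In a local DQNN with Haar-random perceptrons, each given $K_v$ is at most $K(\delta,m,k,r)$ with probability at least $1-\delta$, whatever the size of the network.*

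*(ii) A $\gamma$-leaky perceptron has $\kappa_v\le(2/\gamma)^m$ for all parameter values.*

Part (i) controls each derivative separately, and does not bound the largest $K_v$. Part (ii) controls the whole gradient on the whole landscape. For a small constant $\gamma$, the threshold theorem [17] lets leaky DQNNs run arbitrary quantum circuits. Their cheap gradients therefore do not rest on classical simulation.

Forward evaluations of the cost cannot replace the backward pass.

**Proposition 2.** *Consider algorithms that repeatedly choose parameters, run the network, and see only the $\pm1$ outcome of measuring $O$. For every $\gamma$, there is a one-layer $\gamma$-leaky local DQNN on which they need $\Omega(M)$ runs to find all derivatives to within $1/5$ with probability $2/3$.*

This class includes parameter shifts, finite differences, and simultaneous random perturbations.

*The price of backpropagation.—* A perceptron that swaps its input forward intact has $\kappa_v=\infty$. Such perceptrons are how unitary circuits arise inside DQNNs. To understand the range between these and generic perceptrons, we now allow any gate.

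Let $\Phi_\theta$ be a differentiable family of finite-dimensional channels. At a fixed $\theta_0$, write $\Phi=\mathrm{Tr}_E[V\cdot V^\dagger]$ and suppose $\dot\Phi\neq0$. A *$\Phi$-network* contains $M$ uses of this gate, with independent parameters all set to $\theta_0$, interleaved with arbitrary fixed channels. For an operator $D$ of the same shape as $V$, put $\Phi_D=\mathrm{Tr}_E[D\cdot V^\dagger+V\cdot D^\dagger]$. Define
$$\lambda_M=\min_{D:\,V^\dagger D=0}\Big(4\|D\|^2+M\,\|\dot\Phi-\Phi_D\|_\diamond^2\Big).\tag{6}$$

**Theorem 2.** *Let $M\ge2$, and consider finding all $M$ derivatives to within $\varepsilon$ with probability $2/3$.*

*(i) For every $\Phi$-network, two separately measured copies give unbiased estimates of all derivatives, each with variance at most $\lambda_M$. Hence $O((1+\lambda_M/\varepsilon^2)\log M)$ copies suffice.*

*(ii) There is a $\Phi$-network on which every single-copy algorithm needs at least $\lambda_M/(34000\,\varepsilon^2)$ copies, for every $\varepsilon\le\frac1{60}\sqrt{\lambda_M/M}$.*

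To interpret $\lambda_M$, suppose that $\Phi_\theta$ has differentiable Kraus operators $A_i$ that are linearly independent at $\theta_0$. This is what we mean by locally constant Kraus rank. Let
$$H=i\sum_iA_i^\dagger\dot A_i,\qquad \mathcal S=\mathrm{span}\{A_i^\dagger A_j\}.$$
Zhou and Jiang [13] proved that the best quantum Fisher information from $n$ uses of the channel is $\Theta(n^2)$, the Heisenberg limit, if and only if $H\notin\mathcal S$. Otherwise it is $(\mathfrak F+o(1))n$ for a constant $\mathfrak F$.

**Corollary.** *Assume locally constant Kraus rank. If $H\in\mathcal S$, then $\lambda_M$ increases to $\mathfrak F$, and $O(\log M)$ copies suffice for every $\Phi$-network at fixed $\varepsilon$. If $H\notin\mathcal S$, then at every sufficiently small fixed $\varepsilon$, single-copy algorithms need $\Omega(M)$ copies on some $\Phi$-networks.*

The Fisher information per use thus sets the worst-case price of backpropagation. The corollary also singles out the DQNN design. Suppose that every rotation of a gate's $m$ input qubits is to be trained with $O(\log M)$ copies, in every network. Then $\mathcal S$ must have dimension $4^m$, which takes at least $2^m$ Kraus operators. So at least $m$ qubits must be discarded. A generic perceptron with unshared inputs and no spare qubits attains this minimum.

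*Training.—* The estimates of Theorem 1 are unbiased, so each one can drive a step of stochastic gradient descent.

**Theorem 3.** *(i) Let $\mathcal K$ be a closed convex set of parameters of a local DQNN, on which all $\kappa_v\le\kappa$ and $C$ is $\mu$-strongly convex. Projected stochastic gradient descent finds $\theta$ with $\mathbb E\,C(\theta)\le\min_{\mathcal K}C+\varepsilon$ from $O(\kappa^{2c}M/(\mu\varepsilon))$ copies.*

*(ii) Let $\varepsilon\le10^{-8}$, and let $\mathcal K$ be the ball of radius $1/400$ about the origin of $\mathbb R^M$. There are two families of problems whose costs are $\frac14$-strongly convex on $\mathcal K$. The first uses a leaky local DQNN, and any algorithm needs $\Omega(M/\varepsilon)$ copies to reach the guarantee in (i). The second uses a circuit of $M$ Pauli rotations, and any single-copy algorithm needs $\Omega(M^2/\varepsilon)$.*

This compares worst-case guarantees. It does not say that a leaky DQNN can reproduce a given unitary circuit at the same size.

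*Conclusions.—* Discarding qubits does not by itself cure barren plateaus [5], and our estimator does not enlarge a small gradient. What discarding provides is backpropagation. In a well-conditioned local DQNN, a single run estimates every derivative with the same order of variance as it estimates the cost. For general gates, the single-copy price of a gradient is set by how well the gate works as a sensor.

Two costs remain. First, the condition numbers diverge as a network approaches lossless transmission, and Theorem 2 shows that such a divergence is unavoidable in the worst case. Second, the backward pass stores every layer, as classical backpropagation stores activations, whereas a forward run stores only two. We therefore meet the time requirement of Refs. [6,8], but the number of qubits grows with the size of the network. Whether this quantum memory is necessary is an open question.

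---

# Supplemental Material

Section A collects standard facts and proves two lemmas. Section B proves Theorem 1 and Proposition 1. Section C proves Theorem 2 and its corollary. Sections D and E prove Theorem 3 and Proposition 2.

## A. Preliminaries

**The diamond norm.** For any linear map $\Delta$ between matrix algebras we have [18]
$$\|\Delta\|_\diamond=\max\ \mathrm{Re}\,\mathrm{Tr}\big[W(\Delta\otimes\mathrm{id})(|\varphi_1\rangle\langle\varphi_0|)\big]=\min\ \|L\|\,\|R\|.\tag{A1}$$
The maximum is over unit vectors $\varphi_0,\varphi_1$ and unitaries $W$. The minimum is over representations $\Delta=\mathrm{Tr}_F[L\cdot R^\dagger]$, and we may take $\|L\|=\|R\|$. Also $\|(\Delta^\dagger\otimes\mathrm{id})(G)\|\le\|\Delta\|_\diamond\|G\|$. Two dilations of one completely positive map differ by a partial isometry between their environments.

**Notation.** Purify $\rho$ to $\psi_0$, using a reference system that is never touched. For isometries $V_v:\mathcal H_{v-1}\to\mathcal H_v=\mathcal H_{v-1}\otimes F_v$, put $\psi_v=V_v\psi_{v-1}$ and $V_{>v}=V_M\cdots V_{v+1}$. Call $D:\mathcal H_{v-1}\to\mathcal H_v$ *horizontal at $v$* if $V_v^\dagger D=0$, and define
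$$g(D)=2\,\mathrm{Re}\,\langle V_{>v}D\psi_{v-1}|O|\psi_M\rangle .\tag{A2}$$

**Lemma 1 (backward pass).** *For each $v$, let at most $q$ nonzero operators $D_{v,j}$ be horizontal at $v$. From one copy of $\rho$, one can produce signs $x_0,x_{v,j}\in\{\pm1\}$ such that*
$$2\sqrt q\,\|D_{v,j}\|\;\mathbb E[x_0x_{v,j}]=g(D_{v,j})\quad\text{for all }v,j.$$
*The circuit applies $V_1,\dots,V_M$, a controlled-$O$, and unitaries $B_M,\dots,B_1$. Each $B_v$ acts on the supports of $V_v$ and the $D_{v,j}$, and on $q+1$ new qubits.*

*Proof.* Put $d_{v,j}=D_{v,j}/(\sqrt q\|D_{v,j}\|)$. Give $v$ a register of $q$ record qubits, and let $|e_j\rangle$ be the state with a single $1$ in position $j$. Define
$$T_v=V_v^\dagger\otimes|\mathbf 0\rangle+\sum_jd_{v,j}^\dagger\otimes|e_j\rangle .$$
Each $d_{v,j}d_{v,j}^\dagger$ has norm $1/q$ and is supported on the orthogonal complement of the range of $V_v$. Therefore
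$$T_v^\dagger T_v=V_vV_v^\dagger+\sum_jd_{v,j}d_{v,j}^\dagger\le\mathbb 1 .$$
With one further qubit $w_v$, the map
$$\chi\ \mapsto\ T_v\chi\otimes|\mathbf 0\rangle_{F_v}|0\rangle_{w_v}+\sqrt{\mathbb 1-T_v^\dagger T_v}\,\chi\otimes|\mathbf 0\rangle_{\rm rec}|1\rangle_{w_v}$$
is thus an isometry. Let $B_v$ be a unitary extension of it, with the new qubits starting in $|0\rangle$.

With the control prepared in $|+\rangle$, the final state is $(|0\rangle\alpha+|1\rangle\beta)/\sqrt2$, where
$$\alpha=B_1\cdots B_M\psi_M,\qquad\beta=B_1\cdots B_MO\psi_M .$$
Horizontality gives $T_v\psi_v=\psi_{v-1}\otimes|\mathbf 0\rangle$. This is a unit vector, so the $|1\rangle_{w_v}$ term vanishes. By induction, $\alpha$ is $\psi_0$ with every other qubit in $|0\rangle$.

Let $x_0$ and $x_{v,j}$ be the $X$ outcomes of the control and of the records. Then $\mathbb E[x_0x_{v,j}]=\mathrm{Re}\langle X_{v,j}\alpha|\beta\rangle$. In $X_{v,j}\alpha$, record $(v,j)$ is $1$ and all other added qubits are $0$. No gate after $B_u$ touches $F_u$, $w_u$, or the records of $u$. The overlap therefore selects $V_u^\dagger$ from every $B_u$ with $u\ne v$, and $d_{v,j}^\dagger$ from $B_v$. Hence
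$$\mathbb E[x_0x_{v,j}]=\mathrm{Re}\,\langle\psi_{v-1}|d_{v,j}^\dagger V_{>v}^\dagger O|\psi_M\rangle=\tfrac12\,g(d_{v,j}).\qquad\square$$

For the lower bounds, let $\sigma_0,\dots,\sigma_M$ be pairwise anticommuting Pauli strings on $n$ qubits. For real $b$ we have $\|\sum_vb_v\sigma_v\|=\|b\|_2$. Thus
$$\rho_b=2^{-n}\Big(\mathbb 1+\sum_{v=0}^Mb_v\sigma_v\Big)$$
is a state whenever $\|b\|_2\le1$. The next lemma follows the approach of Ref. [15].

**Lemma 2.** *Let $P_b$ be the law of the transcript of a single-copy algorithm on $N$ copies of $\rho_b$. For $v=1,\dots,M$, let $b^v$ differ from $b$ by $\pm\tau$ in coordinate $v$ only, with $\|b^v\|_2\le3/4$. Then*
$$\frac1M\sum_v\mathrm{TV}(P_b,P_{b^v})\le\tau\sqrt{2N/M}.$$

*Proof.* A measurement element $Q$ has probability $\pi_Q(1+b\cdot y)$, where $\pi_Q=2^{-n}\mathrm{Tr}\,Q$ and $y_v=\mathrm{Tr}[Q\sigma_v]/\mathrm{Tr}\,Q$. We have $\|y\|_2^2\le\|\sum_v y_v\sigma_v\|=\|y\|_2$, so $\|y\|_2\le1$. The relative entropy of one outcome is at most its $\chi^2$ divergence, which is
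$$\sum_Q\pi_Q\frac{\tau^2y_v^2}{1+b^v\cdot y}\le4\tau^2\sum_Q\pi_Q\,y_v^2 .$$
Summed over $v$, this is at most $4\tau^2$. The chain rule averages over histories drawn from $P_b$, whichever $v$ is considered. Hence $\sum_v\mathrm{KL}(P_b\|P_{b^v})\le4N\tau^2$. The inequalities of Pinsker and Jensen complete the proof. $\square$

## B. Proofs of Theorem 1 and Proposition 1

### 1. Making a derivative horizontal

Fix a parameter $\nu$ of perceptron $v$. Then $\partial_\nu V_v=i\tilde HV_v$, where $\tilde H$ is a unitary conjugate of $H_\nu$ on the qubits of $v$. Also $\partial_\nu C=2\,\mathrm{Re}\langle\partial_\nu\psi_M|O|\psi_M\rangle$.

Let $\Lambda_u$ attain the minimum in Eq. (2), and let $z$ be the last perceptron in the layer of $v$. Start from $G_{v-1}=V_v^\dagger\tilde HV_v$, which acts on $I_v$. For $u=v,\dots,z$ set
$$G_u=\begin{cases}(\Lambda_u^\dagger\otimes\mathrm{id})(G_{u-1}),&u\in N(v),\\ G_{u-1},&u\notin N(v).\end{cases}$$
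Each $G_u$ is Hermitian and has norm at most $K_v$. It acts only on the sets $E_w$ with $w\in N(v)$ and $w\le u$. For $u\in N(v)$, the identity $\Gamma_u^\dagger\circ\Lambda_u^\dagger=\mathrm{id}$ gives
$$V_u^\dagger G_uV_u=G_{u-1}.\tag{B1}$$
Define
$$D_{v,\nu}=i(\tilde H-G_v)V_v,\qquad D_{u,\nu}=i(V_uG_{u-1}-G_uV_u)\quad(v<u\le z).$$
If $u\notin N(v)$, then $G_{u-1}$ does not act on $I_u$, so $D_{u,\nu}=0$. If $u\in N(v)$, then $D_{u,\nu}$ is horizontal by Eq. (B1), and $\|D_{u,\nu}\|\le2K_v$. The definitions telescope to
$$\partial_\nu\psi_M=\sum_{u\in N(v)}V_{>u}D_{u,\nu}\psi_{u-1}+iV_{>z}G_z\psi_z .$$
The operator $G_z$ acts only on qubits that neither later perceptrons nor $O$ touch. The last term is therefore $iG_z\psi_M$. Since $G_zO$ is Hermitian, $\mathrm{Re}\langle iG_z\psi_M|O|\psi_M\rangle=0$. We conclude that
$$\partial_\nu C=\sum_{u\in N(v)}g(D_{u,\nu}).\tag{B2}$$

### 2. The estimator

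After $j$ rounds, counting from that of $v$, the members of $N(v)$ have touched at most $m^j$ input qubits. At most $m^j$ perceptrons join in the next round, so $|N(v)|\le c$. The same argument in reverse order shows that each $u$ lies in at most $c$ sets $N(v)$.

Thus at most $q=pc$ operators $D_{u,\nu}$ are nonzero at each $u$. Each acts on $O(1)$ qubits and is determined by $O(1)$ perceptrons. Apply Lemma 1 and set
$$\hat g_\nu=2\sqrt{pc}\sum_{u\in N(v)}\|D_{u,\nu}\|\,x_0x_{u,\nu}.$$
Equation (B2) shows that $\hat g_\nu$ is unbiased, and $|\hat g_\nu|\le2\sqrt{pc}\cdot c\cdot2K_v$. Hoeffding's inequality and a union bound give the last claim of Theorem 1. $\square$

### 3. Condition numbers

(i) Compose $\Gamma_v$ with the trace over the spare qubits. The result maps operators on $I_v$ to operators on $I_v$, and $\kappa_v<\infty$ whenever it is invertible. Its determinant is a real-analytic function of $U_v$, equal to $1$ at $U_v=\mathbb 1$. The unitary group is connected, so the determinant vanishes only on a null set.

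For Haar-random perceptrons, $K_v$ is a product of at most $c$ almost surely finite variables. Their laws belong to a finite list that depends only on $m$ and $k$. A union bound gives $K(\delta,m,k,r)$.

(ii) The trainable unitary does not affect the spare qubits of Eq. (5). Each receives its input through the channel
$$\begin{pmatrix}x_{00}&x_{01}\\x_{10}&x_{11}\end{pmatrix}\mapsto\begin{pmatrix}x_{00}+(1-\gamma)x_{11}&\sqrt\gamma\,x_{01}\\\sqrt\gamma\,x_{10}&\gamma\,x_{11}\end{pmatrix}.$$
Its inverse is $Y\mapsto JYJ-(\gamma^{-1}-1)\,y_{11}|0\rangle\langle0|$, with $J=\mathrm{diag}(1,\gamma^{-1/2})$. This inverse has diamond norm at most $2/\gamma$. Let $\Lambda$ trace out the rest of $E_v$ and apply the inverse to each of these spare qubits. $\square$

## C. Proof of Theorem 2

### 1. Upper bound

Let $D$ attain the minimum in Eq. (6), and put $\Delta=\dot\Phi-\Phi_D$. Dilate every channel of the network to an isometry. By linearity,
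$$\partial_vC=g(D\text{ at }v)+C_v[\Delta],$$
where $C_v[\Delta]$ is the cost with the $v$th gate replaced by $\Delta$. Lemma 1 with $q=1$ estimates the first term for all $v$ from one copy, with second moment $4\|D\|^2$.

Suppose $\Delta\ne0$. Write $\Delta=\mathrm{Tr}_F[L\cdot R^\dagger]$ with $\|L\|^2=\|R\|^2=\|\Delta\|_\diamond$, and set $Y_\pm=(L\pm R)/(2\|\Delta\|_\diamond^{1/2})$. Since $\Delta$ preserves Hermiticity,
$$\Delta=\|\Delta\|_\diamond\,\mathrm{Tr}_F[Y_+\cdot Y_+^\dagger-Y_-\cdot Y_-^\dagger],\qquad Y_+^\dagger Y_++Y_-^\dagger Y_-\le\mathbb 1 .$$
Complete $Y_\pm$ to an instrument with outcomes $+1,-1,0$.

On the second copy, replace one uniformly chosen gate by this instrument, and measure $O$ at the end. For the chosen gate, report $M\|\Delta\|_\diamond$ times the product of the two outcomes. For the other gates, report $0$. This estimates each $C_v[\Delta]$ without bias, with second moment at most $M\|\Delta\|_\diamond^2$.

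The two estimates are independent, so their sum has variance at most $\lambda_M$. A median of means and a union bound give part (i).

### 2. A bound on $\lambda_M$

Set $\eta=1/(2M)$. The function $s\mapsto\|\Phi+is\dot\Phi\|_\diamond$ is continuous and unbounded, and it equals $1$ at $s=0$. Choose $s>0$ with
$$\|\Phi+is\dot\Phi\|_\diamond=1+\eta.\tag{C1}$$
We use the minimum in Eq. (A1) to prove
$$\lambda_M\le\frac{13}{4Ms^2}.\tag{C2}$$
The maximum in Eq. (A1) will then supply the hard network.

Write $\Phi+is\dot\Phi=\mathrm{Tr}_F[L\cdot R^\dagger]$ with $\|L\|^2=\|R\|^2=1+\eta$. This map preserves the trace, so $R^\dagger L=\mathbb 1$. Put $S=(L+R)/2$ and $T=(L-R)/(2i)$. Comparing Hermitian and anti-Hermitian parts on Hermitian inputs gives
$$\Phi=\mathrm{Tr}_F[S\cdot S^\dagger-T\cdot T^\dagger],\qquad s\dot\Phi=\mathrm{Tr}_F[T\cdot S^\dagger+S\cdot T^\dagger].\tag{C3}$$
We also have
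$$4\,T^\dagger T=L^\dagger L+R^\dagger R-2\cdot\mathbb 1,\qquad 4i\,S^\dagger T=L^\dagger L-R^\dagger R .$$
The first identity gives $\|T\|^2\le\eta/2$. As $T^\dagger T\ge0$, it also places the spectra of $L^\dagger L$ and $R^\dagger R$ in $[1-\eta,1+\eta]$. The second identity then gives $\|S^\dagger T\|\le\eta/2$.

By Eq. (C3), $S$ and $V\oplus T$ dilate the same completely positive map. Hence $S=J_1V+J_2T$, with contractions $J_1:E\to F$ and $J_2:F\to F$ acting on the environments. Let $D_1=J_1^\dagger T$. Then
$$\|V^\dagger D_1\|=\|S^\dagger T-T^\dagger J_2^\dagger T\|\le\eta,$$
and substituting for $S$ in Eq. (C3) yields
$$s\dot\Phi=\Phi_{D_1}+\mathrm{Tr}_F\big[J_2^\dagger T\cdot T^\dagger+T\cdot T^\dagger J_2\big].$$
The last term has diamond norm at most $2\|T\|^2\le\eta$.

Now take $D=(\mathbb 1-VV^\dagger)D_1/s$. It satisfies $V^\dagger D=0$ and $\|D\|^2\le\eta/(2s^2)$. Removing the component $VV^\dagger D_1$ changes $\Phi_{D_1}$ by at most $2\eta$ in diamond norm, so $\|\dot\Phi-\Phi_D\|_\diamond\le3\eta/s$. Thus $\lambda_M\le(2\eta+9M\eta^2)/s^2$, which is Eq. (C2).

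### 3. The hard network

Let $\Pi_\pm$ be the spectral projectors of $i\sigma_0\sigma_v$. For $|\zeta|\le1$, define the dephasing channel
$$\mathcal Z_v[\zeta](X)=\Pi_+X\Pi_++\Pi_-X\Pi_-+\zeta\,\Pi_-X\Pi_++\bar\zeta\,\Pi_+X\Pi_- .$$
Its adjoint sends $\sigma_0$ to $(\mathrm{Re}\,\zeta)\sigma_0+(\mathrm{Im}\,\zeta)\sigma_v$, and it fixes $\sigma_u$ for $u\notin\{0,v\}$. Apply $\mathcal Z_1[\zeta_1],\dots,\mathcal Z_M[\zeta_M]$ to $\rho_b$, and take $O=-\sigma_0$. Then
$$-C=b_0\prod_v\mathrm{Re}\,\zeta_v+\sum_{v\ge1}b_v\,\mathrm{Im}\,\zeta_v\prod_{u>v}\mathrm{Re}\,\zeta_u .\tag{C4}$$

We build each $\mathcal Z_v$ from one use of $\Phi_\theta$. Let $\varphi_0,\varphi_1,W$ attain the maximum in Eq. (A1) for the map in Eq. (C1). Put
$$\xi(\theta)=\mathrm{Tr}\big[W(\Phi_\theta\otimes\mathrm{id})(|\varphi_1\rangle\langle\varphi_0|)\big],\qquad\omega=1-\mathrm{Re}\,\xi(\theta_0)\ge0 .$$
Equation (C1) then reads $-s\,\mathrm{Im}\,\dot\xi=\eta+\omega$.

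Prepare $\varphi_0$ controlled on $\Pi_+$, and $\varphi_1$ controlled on $\Pi_-$. Apply $\Phi_\theta\otimes\mathrm{id}$ to the prepared system. Then apply $W$ controlled on $\Pi_-$, and discard that system. This implements $\mathcal Z_v[\xi(\theta)]$.

Let $t=\eta/(\eta+\omega)$. Use the above procedure with probability $t/2$, the fixed channel $\mathcal Z_v[\overline{\xi(\theta_0)}]$ with probability $t/2$, and the identity otherwise. In the last two cases the gate acts on a dummy system. The result is $\mathcal Z_v[\zeta(\theta)]$, where
$$\zeta(\theta_0)=1-t\omega\in[1-\eta,1],\qquad\mathrm{Im}\,\dot\zeta=-\frac{\eta}{2s}.$$
Take $b_0=0$. Since $\zeta(\theta_0)$ is real and $\zeta(\theta_0)^M\ge1/2$, Eq. (C4) gives
$$\partial_vC=a_vb_v,\qquad a_v\ge a:=\frac{\eta}{4s}=\frac1{8Ms}.$$
By Eq. (C2), $Ma^2\ge\lambda_M/208$.

### 4. Lower bound

The assumption on $\varepsilon$ implies $\varepsilon\le a/4$. Compare $b=0$ with $b^v=\tau e_v$, where $\tau=3\varepsilon/a\le3/4$. The gradient vanishes at $b=0$. At $b^v$, one of its entries is at least $3\varepsilon$.

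For a successful algorithm, the event that all estimates lie in $[-\varepsilon,\varepsilon]$ has probability at least $2/3$ under $P_0$. It has probability at most $1/3$ under each $P_{b^v}$. Lemma 2 gives $1/3\le\tau\sqrt{2N/M}$. Therefore
$$N\ge\frac{Ma^2}{162\,\varepsilon^2}\ge\frac{\lambda_M}{33696\,\varepsilon^2}.\qquad\square$$

### 5. Proof of the corollary

Take $V=\sum_iA_i\otimes|i\rangle$, so that $\dot\Phi=\Phi_{\dot V}$. A larger environment does not change $\lambda_M$, because $D$ can be projected onto the part of the environment that $V$ uses.

For $Y=\sum_iY_i\otimes|i\rangle$, the Choi matrix of $\Phi_Y$ is $\sum_i|Y_i\rangle\!\rangle\langle\!\langle A_i|+\text{h.c.}$ The $A_i$ are independent, so this vanishes exactly when $Y=ihV$ for a Hermitian $h$ on $E$. Hence $\Phi_D=\dot\Phi$ exactly when $D=\dot V+ihV$. Such a $D$ satisfies $V^\dagger D=0$ exactly when $V^\dagger hV=H$, which is solvable exactly when $H\in\mathcal S$.

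Suppose $H\in\mathcal S$. Theorem 2 of Ref. [13] states that $\mathfrak F$ is the minimum of $4\|\dot V+ihV\|^2$ over these solutions $h$. So $\lambda_M\le\mathfrak F$, and $\lambda_M$ is nondecreasing by definition. The minimizers in Eq. (6) are bounded, and their remainders $\dot\Phi-\Phi_D$ tend to zero. Any limit point is thus an exact solution, and $\lambda_M\to\mathfrak F$.

Suppose $H\notin\mathcal S$. Then $\dot\Phi$ lies at a distance $d>0$ from the linear space $\{\Phi_D:V^\dagger D=0\}$, so $\lambda_M\ge Md^2$. Theorem 2(ii) applies for all $\varepsilon\le d/60$. $\square$

## D. Proof of Theorem 3

### 1. Upper bound

Let a function be $\mu$-strongly convex on a closed convex set, with unbiased gradient estimates obeying $\mathbb E\|\hat g\|_2^2\le B^2$. Reference [19] shows that $N$ projected steps, of size $2/(\mu(j+1))$ at step $j$, yield a weighted average with expected error at most $2B^2/(\mu(N+1))$. Theorem 1 gives $B^2=16c^3p^2\kappa^{2c}M$, at one copy per step.

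### 2. Two tools

Let $f$ be entire on $\mathbb C^M$, with $|f|\le3$ on the unit ball, and let $x$ be a real unit vector. Cauchy's estimate gives $|\partial_x^2f|\le24$ on the ball of radius $1/2$. On that ball, the Schwarz lemma along complex lines gives
$$|\partial_x^2f(\theta)-\partial_x^2f(0)|\le96\|\theta\|_2.\tag{D1}$$

Both families are indexed by $\mathbf s\in\{\pm1\}^M$, with $\delta=\sqrt{16\varepsilon/M}$. We use Assouad's argument [20]. Let $y\in\mathbb R^M$ be computed from the algorithm's output, and put $w=\#\{v:s_vy_v\le0\}$. Suppose that flipping $s_v$ changes the output law by at most $1/2$ in total variation, on average over $\mathbf s$ and $v$. Pairing each $\mathbf s$ with its flips gives $\mathbb E\,w\ge M/4$ for uniform $\mathbf s$. If the excess cost is always at least $w\delta^2/2$, its mean is at least $M\delta^2/8=2\varepsilon$, and the algorithm fails for some $\mathbf s$.

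### 3. The DQNN family

Take one layer of $M$ leaky perceptrons, each with its own input qubit in $|0\rangle$. After the leak, perceptron $v$ swaps its input into its output and applies $e^{-i\theta_vY}$. The label is $\bigotimes_ve^{-i\phi_vY}|0\rangle$, and $O=-\mathrm{SWAP}$. Then
$$C(\theta)=-\prod_v\cos^2(\theta_v-\phi_v).\tag{D2}$$
Set $\phi=\delta\mathbf s$, which lies in $\mathcal K$. Since $|\cos z|\le e^{|z|^2/2}$, Eq. (D1) applies to $-\prod_v\cos^2z_v$. Its Hessian at zero is twice the identity, and $\|\theta-\phi\|_2\le1/200$ on $\mathcal K$. So $C$ is $\frac14$-strongly convex there.

With $y=\theta$, the excess cost is at least $1-e^{-w\sin^2\delta}\ge w\delta^2/2$. Neighboring labels have overlap $\cos2\delta$, so their $N$-fold copies are within trace distance $2\delta\sqrt N$. This is at most $1/2$ when $N\le M/(256\varepsilon)$.

### 4. The unitary family

In Eq. (C4) take $\zeta_v=e^{i\theta_v}$, so that each gate is a Pauli rotation. Then $C=-b\cdot u(\theta)$, where $u$ is the unit vector
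$$u_0=\prod_v\cos\theta_v,\qquad u_v=\sin\theta_v\prod_{j>v}\cos\theta_j .$$
Choose $b=(\tfrac12,\delta\mathbf s)$, so that $\|b\|_2\le3/4$.

On the complex unit ball, $\|u(z)\|_2^2\le e^{\|z\|_2^2}(1+\|z\|_2^2)\le2e$, and hence $|C|\le3$. The Hessian at zero is half the identity. By Eq. (D1), $C$ is $\frac14$-strongly convex on $\mathcal K$.

The global minimum has $u=b/\|b\|_2$. Its angles can be taken in $(-\pi/2,\pi/2)$, and they obey $|\sin\theta_v|\le|u_v|/u_0=2\delta$. So $\|\theta\|_2\le\pi\delta\sqrt M\le1/400$, and the minimum lies in $\mathcal K$. With $y_v=u_v(\theta)$, the excess cost is
$$\frac{\|b\|_2}2\,\Big\|u-\frac b{\|b\|_2}\Big\|_2^2\ge\frac{w\delta^2}{2}.$$
Lemma 2 with $\tau=2\delta$ bounds the average total variation by $1/2$ whenever $N\le M/(32\delta^2)=M^2/(512\varepsilon)$. $\square$

## E. Proof of Proposition 2

Use the network of Eq. (D2), with one extra perceptron whose label qubit is maximally mixed. This halves the cost. Under hypothesis $v$, let $\phi=(\pi/4)e_v$, so that
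$$C_v(\theta)=-\tfrac14(1+\sin2\theta_v)\prod_{u\ne v}\cos^2\theta_u .$$
Then $\nabla C_v(0)=-e_v/2$, and an estimate to within $1/5$ identifies $v$.

Compare with a reference source whose $\pm1$ outcomes have mean $C_*=-\frac14\prod_u\cos^2\theta_u$. Since $|\sin^2\theta+\sin2\theta|\le3|\sin\theta|$, for every $\theta$ we have
$$\sum_v(C_v-C_*)^2\le\frac9{16}\sum_v\sin^2\theta_v\prod_{u\ne v}\cos^2\theta_u\le\frac9{16}.$$
The last step holds because the sum is the probability that exactly one of $M$ independent events occurs.

The $\chi^2$ divergence of one run is $(C_*-C_v)^2/(1-C_v^2)$, and $|C_v|\le1/2$. After $N$ adaptive runs, the chain rule gives $\sum_v\mathrm{KL}(P_*\|P_v)\le3N/4$. By Pinsker's inequality, the probability of identifying a uniformly random $v$ is at most
$$\frac1M+\sqrt{\frac{3N}{8M}} .$$
For $M\ge6$, success probability $2/3$ therefore requires $N\ge2M/3$. $\square$
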